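\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb}
\usepackage[shortlabels]{enumitem}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exa}[thm]{Example}
\newtheorem{ass}[thm]{Assumption}
\newproof{pf}{Proof}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\begin{frontmatter}

\title{Bayesian inverse problems observed through a window:\\ a sharp threshold for consistency and coverage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the standard linear inverse problems, a Gaussian prior of regularity $\alpha$ is consistent at a truth of regularity $\beta$, is rate optimal if $\alpha=\beta$, and gives conservative credible sets if $\alpha<\beta$. We show that all three statements can fail in an injective problem whose design fills only a subdomain of a $d$-dimensional domain, $d\ge2$. For the heat equation read at two times on a Lipschitz subdomain of the torus, with a Mat\'ern prior, the dividing line is $\beta=\alpha+(d-1)/2$. Above it the posterior contracts and credible balls have coverage one. Below it, for almost every truth, the posterior escapes to infinity at a polynomial rate, whose exponent we determine. Matched and mildly undersmoothing priors are therefore inconsistent, although they behave as expected once the more accurate half of the data is discarded. Selecting $\alpha$ by hierarchical or empirical Bayes leads into the inconsistent range. The divergence persists under arbitrary further linear measurements of subpolynomial effective rank.
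\end{abstract}

\end{frontmatter}

\section{Introduction}

The frequentist theory of Bayesian linear inverse problems was first developed for the white noise model $Y=Af+\varepsilon W$; see \cite{kvz11}, \cite{kvz13} and \cite{als}. Gugushvili, van der Vaart and Yan \cite{gvy18} carried it over to the partial observations
\begin{equation}\label{eq:Y}
Y_i=Af(x_i)+\xi_i,\qquad i=1,\dots,n,
\end{equation}
with the heat equation as their leading example. Their design is a grid filling the unit interval, on which the conjugate basis of $A$ is discretely orthogonal. For a Gaussian prior of regularity $\alpha$ and a truth of regularity $\beta$, they reach the same three conclusions as in white noise. The posterior is consistent whatever the relation between $\alpha$ and $\beta$. It contracts at the minimax rate if $\alpha=\beta$. Its credible balls have coverage tending to one if $\alpha<\beta$.

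Observations are often partial in a second sense: the sensors occupy only a subdomain $\omega$, which we call the window. The signal is then measured accurately in $\omega$, and identified elsewhere through a much more ill-posed mechanism, such as unique continuation. We ask whether the three conclusions survive. In dimension $d\ge2$ they do not. Our main example is the heat equation, with the temperature read in $\omega$ at times $0$ and $T$ and a Mat\'ern prior on the initial condition. There we prove the following.
\begin{enumerate}[(i.)]
\item If $\beta>\alpha+(d-1)/2$, the posterior contracts at the rate $(\log n)^{-\alpha/2}$ and credible balls have coverage tending to one.
\item If $\beta<\alpha+(d-1)/2$, then for almost every $f_0\in H^\beta$ the coverage tends to zero, and the posterior concentrates at $L^2$-distance
\[
n^{\frac{\alpha+(d-1)/2-\beta}{2\alpha+d}+o(1)}
\]
from $f_0$. No fixed Mat\'ern prior attains the minimax rate $(\log n)^{-\beta/2}$.
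\item If the readings at time $0$ are discarded, the three classical conclusions hold again.
\end{enumerate}
Thus correctly specified additional data can turn a rate optimal posterior into a divergent one. The lower bound in (ii.) is not special to the heat equation. It holds whenever \eqref{eq:Y}, with a Bessel potential $A$ observed in a window, is combined with any linear measurements that resolve $n^{o(1)}$ directions.

Earlier positive results avoid this regime. The theory in regularity scales \cite{gvy20}, its version for discrete observations \cite{ygv}, and the theory of oversmoothing Tikhonov regularization \cite{natterer}, \cite{hm} assume two-sided estimates of the type $\|Af\|\asymp\|f\|_{-p}$. These fail in a window. Results on regression and interpolation with a misspecified Mat\'ern kernel, such as \cite{vz11} and \cite{nww}, measure the error where the design lies. The approach of \cite{mnp} and \cite{gn} needs only a stability estimate, but it shrinks the prior with $n$ and places the truth in its Cameron--Martin space, that is, $\beta\ge\alpha+d/2$. In our model this last assumption can be weakened by half a derivative and no more, with or without shrinking.

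Inconsistent posteriors have a long history; see \cite{df}. The example closest to ours is due to Vollmer \cite{vollmer}. It also has two sources of data, but relies on a specially constructed, strongly dependent prior. Hou and Li \cite{houli} construct kernels equivalent to Sobolev kernels whose worst-case bias over rough H\"older classes diverges. In our example the prior and the design are the usual ones, and the truth may be smoother than the draws from the prior.

Two of our ideas come from elliptic boundary value problems. The first is that the solution of a Dirichlet problem of order $2m$, extended by zero, has Sobolev regularity just short of $m+1/2$; see \cite{grubb} for smooth domains. We prove the estimate we need by the difference quotient method of Savar\'e \cite{savare}; see also \cite{bn}. The second is to test the equation against a derivative of its solution, as in identities of Rellich--Pohozaev type \cite{rs}. We apply this directly to the noisy discrete problem, where it bounds the bias from below in terms of the gradient of the posterior variance.

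Section~\ref{sec:model} describes the model and expresses the bias through the posterior covariance. The main results are stated in Section~\ref{sec:main} and illustrated in Section~\ref{sec:examples}. They are proved in Section~\ref{sec:proofs}, with the help of the lemmas in Section~\ref{sec:aux}.

\subsection{Notation}

Functions are real and defined on $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, with $d\ge2$. We put $D:=(1-\Delta)^{1/2}$, the Fourier multiplier with symbol $\langle k\rangle:=(1+|k|^2)^{1/2}$. The Sobolev space $H^r$ has norm $\|f\|_r:=\|D^rf\|_{L^2}$ and inner product $\langle\cdot,\cdot\rangle_r$. Without a subscript, $\|\cdot\|$ is the $L^2$-norm and $\langle\cdot,\cdot\rangle$ is the duality that extends the $L^2$ inner product. The projection on the frequencies $\langle k\rangle\le J$ is $P_J$, and $P_J^\perp:=I-P_J$. The derivative along a vector $e$ is $\partial_e$. We use one letter for a symmetric bilinear form and its operator, and abbreviate $Q(f,f)$ to $Q(f)$. Inequalities are claimed for all large $n$. The constants $c,c'>0$ and those in $\lesssim$ and $\asymp$ may change from line to line. They depend only on fixed parameters, and never on $n$ or on the frequencies $J$ and $\kappa$.

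\section{Windowed model}\label{sec:model}

\subsection{Design, operators and prior}

\begin{ass}\label{ass:design}
The window $\omega$ is a connected open set with Lipschitz boundary and closure in $(0,2\pi)^d$. The points $x_1,\dots,x_n$ lie in $\omega$ and may depend on $n$. For some $h=h_n=n^{-1/d+o(1)}$, every ball of radius $h$ centred in $\omega$ contains $\asymp nh^d$ of them.
\end{ass}

This covers regular grids. It also holds almost surely for an i.i.d.\ design whose density is bounded and bounded away from zero on $\omega$: take $nh^d$ to be a large multiple of $\log n$.

We observe \eqref{eq:Y} with $A:=D^{-p}$, where $p\ge0$. We also observe auxiliary data
\begin{equation}\label{eq:Z}
Z_j=\langle\psi_j,f\rangle+\zeta_j,\qquad j=1,\dots,n'.
\end{equation}
The number $n'$ and the functions $\psi_j\in L^2$ are arbitrary and may depend on $n$. All errors $\xi_i,\zeta_j$ are independent standard normal variables.

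\begin{defn}
The effective rank $N_n$ of the auxiliary data is the number of eigenvalues larger than one of the operator $\sum_j\psi_j\otimes\psi_j$ on $L^2$.
\end{defn}

In particular $N_n\le n'$, however precise the measurements are.

\begin{exa}[extremely ill-posed case: two snapshots]\label{exa:heat}
Let $S:=\exp(-T(-\Delta)^{s/2})$ with $T>0$ and $s>1$, and let
\[
Z_i=Sf(x_i)+\zeta_i,\qquad i=1,\dots,n.
\]
For $p=0$ and $s=2$, the pair $(Y_i,Z_i)$ consists of the readings of a thermometer at $x_i$ at times $0$ and $T$. The function $Sf$ is real analytic, so its restriction to $\omega$ determines $f$.
\end{exa}

The prior is the periodic Mat\'ern prior of regularity $\alpha>0$ and scale $\rho_n$,
\[
\Pi:=\mathcal N(0,\rho_n^2D^{-2m}),\qquad m:=\alpha+d/2.
\]
It is the $d$-dimensional form of the prior in \cite{kvz11}, which is used with a truncation in \cite{gvy18}. Its Cameron--Martin space is $H^m$. Note that $m>1$.

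\begin{ass}\label{ass:truth}
The truth satisfies $f_0\in H^\beta$, where $\beta>0$ and $\beta+p>d/2$. The scale satisfies $n^{\delta-1/2}\lesssim\rho_n\lesssim1$ for some $\delta\in(0,1/2]$.
\end{ass}

The condition on $\beta+p$ makes $Af_0$ continuous. Both assumptions are in force throughout. We write
\[
\theta:=m-\beta,\qquad \eta:=\theta-\frac12=\alpha+\frac{d-1}2-\beta,\qquad L=L_n:=(\rho_n^2n)^{1/(2m+2p)}.
\]
One may think of $L$ as the highest frequency that the posterior resolves inside the window. It lies between two positive powers of $n$.

\subsection{Equivalent formulation}

Define the forms
\[
Q(f,g):=\rho_n^2\sum_iAf(x_i)Ag(x_i),\qquad R(f,g):=\rho_n^2\sum_j\langle\psi_j,f\rangle\langle\psi_j,g\rangle,
\]
and the operators
\[
C:=(D^{2m}+Q+R)^{-1},\qquad C_0:=(D^{2m}+Q)^{-1}.
\]
Both operators map $H^{-m}$ to $H^m$ with norm at most one. For instance, $u=C_0\phi$ is the solution of
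\begin{equation}\label{eq:weak}
\langle u,v\rangle_m+Q(u,v)=\langle\phi,v\rangle,\qquad v\in H^m.
\end{equation}
By conjugacy, the posterior $\Pi_n(\cdot\,|\,Y,Z)$ is $\mathcal N(\hat f,\rho_n^2C)$, where
\[
\hat f=\rho_n^2C\Big(\sum_iY_iA\delta_{x_i}+\sum_jZ_j\psi_j\Big).
\]
The covariance of $\hat f$ under $f_0$ is
\begin{equation}\label{eq:cov}
\rho_n^2C(Q+R)C=\rho_n^2(C-CD^{2m}C)\le\rho_n^2C\le\rho_n^2D^{-2m}.
\end{equation}
The right side has bounded trace, so divergence can come only from the bias
\[
B_nf_0:=f_0-\E_{f_0}\hat f=f_0-C(Q+R)f_0.
\]
For $\phi\in L^2$ we have $D^{2m}C\phi=\phi-(Q+R)C\phi\in H^{-\beta}$. Hence the compact operator $B_n:H^\beta\to L^2$ satisfies
\begin{equation}\label{eq:dual}
\langle\phi,B_nf\rangle=\langle D^{2m}C\phi,f\rangle,\qquad \|B_n\|=\sup_{\|\phi\|=1}\|C\phi\|_{m+\theta}.
\end{equation}

The next lemma is the source of all our lower bounds. It uses the Hilbert norm on $H^m$ given by
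\[
|f|_J^2:=\|f\|_\beta^2+J^{-2\theta}\|f\|_m^2.
\]

\begin{lem}[boundary modes]\label{lem:key}
Let $\eta>0$. There are constants $\kappa_0,c_0>0$ with the following property. If $\kappa_0\le\kappa\le c_0J$ and $J\le L$, there is a subspace $E\subset L^2$ of dimension $\asymp\kappa^{d-1}$ such that every $\phi\in E$ with $\|\phi\|=1$ satisfies
\[
\|\phi\|_{-m}\lesssim\kappa^{-m},\qquad \sup_{|f|_J\le1}\langle C_0\phi,f\rangle_m\gtrsim J^\eta\kappa^{1/2-m}.
\]
\end{lem}

\section{Main results}\label{sec:main}

We use ``almost every'' in the sense of prevalence \cite{hsy}. A Borel property holds for \emph{almost every} $f_0\in H^\beta$ if there is a random element $G$ of $H^\beta$ such that, for each $f_1\in H^\beta$, the property holds at $f_1+G$ with probability one. Sets of this kind are dense, and their class is closed under countable intersections. In finite dimensions the notion agrees with that of Lebesgue.

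\subsection{Contraction rates}

\begin{thm}[Posterior divergence: arbitrary auxiliary data]\label{thm:div}
Let $\beta<\alpha+(d-1)/2$.
\begin{enumerate}[(i.)]
\item There is $c>0$ such that, if $j\ge1$ and $N_n+j\le cL_n^{d-1}$, the $j$th singular value of $B_n:H^\beta\to L^2$ satisfies
\[
s_j(B_n)\gtrsim L_n^\eta\,(N_n+j)^{-(m-1/2)/(d-1)}.
\]
The constants do not depend on the auxiliary design.
\item If $N_n\le n^{o(1)}$, then almost every $f_0\in H^\beta$ satisfies $\|B_nf_0\|\ge L_n^{\eta-o(1)}$ and, for every $\epsilon>0$,
\[
\E_{f_0}\Pi_n\big(f:\|f-f_0\|\le L_n^{\eta-\epsilon}\,\big|\,Y,Z\big)\to0.
\]
\end{enumerate}
\end{thm}

The limit in (ii.) is along all sample sizes. Part (i.) shows that polynomially many further measurements are needed merely to keep the worst-case bias bounded, wherever they are placed and however accurate they are.

In Example~\ref{exa:heat} both the threshold and the exponent are sharp. We say that the posterior \emph{contracts at the rate} $\varepsilon_n$ if $\E_{f_0}\Pi_n(f:\|f-f_0\|\ge M_n\varepsilon_n\,|\,Y,Z)\to0$ for every $M_n\to\infty$, uniformly on bounded subsets of $H^\beta$. Put
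\[
K=K_n:=(\log n)^{1/s},\qquad \theta_+:=\theta\vee0.
\]

\begin{thm}[Posterior contraction: sharp threshold]\label{thm:sharp}
Consider Example~\ref{exa:heat}.
\begin{enumerate}[(i.)]
\item If $\beta>\alpha+(d-1)/2$, the posterior contracts at the rate
\[
\varepsilon_n=K_n^{-m+2\theta_+}\vee\rho_nK_n^{-\alpha}.
\]
For $\rho_n=1$ this is $(\log n)^{-\alpha/s}$.
\item If $\beta<\alpha+(d-1)/2$, then $\|B_n\|=L_n^{\eta+o(1)}$. For almost every $f_0\in H^\beta$ and every $\epsilon>0$,
\[
\E_{f_0}\Pi_n\big(f:L_n^{\eta-\epsilon}\le\|f-f_0\|\le L_n^{\eta+\epsilon}\,\big|\,Y,Z\big)\to1.
\]
\item For all $\alpha$ and $\beta$, the posterior mass of every ball of radius $c\rho_nK_n^{-\alpha}$ tends to zero if $c$ is small enough. The minimax rate over the unit ball of $H^\beta$ is $(\log n)^{-\beta/s}$.
\item For all $\alpha$ and $\beta$, and $\rho_n=1$, the posterior given $Z$ alone contracts at the rate $(\log n)^{-(\alpha\wedge\beta)/s}$.
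\end{enumerate}
\end{thm}

With $\rho_n=1$, a prior with $\alpha<\beta$ is suboptimal by (iii.), and one with $\alpha\ge\beta$ is inconsistent by (ii.). For the matched prior $\alpha=\beta$ the error is
\[
n^{\frac{d-1}{2(2\beta+2p+d)}+o(1)}.
\]
Part (i.) supplies a remedy when $\beta>d/2$: the choice $\alpha=\beta-d/2$, $\rho_n=K_n^{-d/2}$ attains the minimax rate. We do not decide consistency in the case of equality $\beta=\alpha+(d-1)/2$.

\begin{rem}
The threshold has an informal explanation. Outside the window, the posterior mean continues its fit by solving a Dirichlet problem for the prior precision. The boundary data of this problem are well defined for all $f_0\in H^\beta$ only if $\beta>m-1/2$. Below this value the fit supplies boundary data of size $L^\eta$, and the continuation spreads them over the unobserved region. Matching the prior to the truth means $\beta=m-d/2$. The two values coincide only on the line.
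\end{rem}

\subsection{Credible sets}

Fix $\gamma\in(0,1)$. The credible ball is $\{f:\|f-\hat f\|\le r_{n,\gamma}\}$, where the radius is chosen to give it posterior mass $1-\gamma$. Its coverage is $\mathbb P_{f_0}(\|f_0-\hat f\|\le r_{n,\gamma})$.

\begin{thm}[Credible sets: sharp threshold]\label{thm:cred}
In Example~\ref{exa:heat} we have $r_{n,\gamma}\asymp\rho_nK_n^{-\alpha}$. The coverage converges to
\begin{enumerate}[(i.)]
\item $1$, uniformly on bounded subsets of $H^\beta$, if $\beta>\alpha+(d-1)/2$ and $\rho_n\gg K_n^{2\theta_+-d/2}$, which includes $\rho_n=1$;
\item $0$, for almost every $f_0\in H^\beta$, if $\beta<\alpha+(d-1)/2$, even if the radius is multiplied by $L_n^{\eta-\epsilon}$ with $0<\epsilon<\eta$.
\end{enumerate}
For the posterior given $Z$ alone, with $\rho_n=1$, the coverage converges to $1$ uniformly on bounded subsets of $H^\beta$ as soon as $\beta>\alpha$.
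\end{thm}

Undersmoothing thus protects the coverage only when it exceeds $(d-1)/2$ derivatives.

\subsection{Data-driven regularity}

In the mildly ill-posed white noise model, choosing $\alpha$ by its marginal likelihood gives nearly optimal rates \cite{ksvz}. In a window, the marginal likelihood rejects the values of $\alpha$ that are safe.

\begin{thm}[Hierarchical and empirical Bayes]\label{thm:adapt}
Consider Example~\ref{exa:heat} with $\rho_n=1$. Let $\mathcal A\subset(0,\infty)$ be a finite set containing a point $\alpha_*$ with $\beta-(d-1)/2<\alpha_*\le\beta$. Give $\alpha$ a fixed prior with support $\mathcal A$, or estimate it by maximizing the marginal likelihood over $\mathcal A$. In both cases the resulting posterior $\widetilde\Pi_n$ satisfies, for almost every $f_0\in H^\beta$,
\[
\E_{f_0}\widetilde\Pi_n\big(f:\|f-f_0\|\le n^a\,\big|\,Y,Z\big)\to0
\quad\text{for every}\quad a<\frac{\alpha_*+(d-1)/2-\beta}{2\alpha_*+2p+d}.
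\]
\end{thm}

\section{Examples}\label{sec:examples}

\begin{exa}[heat conduction in three dimensions]
Take $d=3$, $p=0$, $s=2$, $\rho_n=1$ and $f_0\in H^2$ in Example~\ref{exa:heat}. The Mat\'ern prior with $\alpha=3/2$ undersmooths. Given only the readings at time $T$, its posterior contracts at the rate $(\log n)^{-3/4}$ and its credible balls are conservative. Given both readings, its error is $n^{1/12+o(1)}$ for almost every $f_0$, while the radius of its credible balls still tends to zero. The prior with $\alpha=1/2$ is consistent and conservative. If $\alpha$ is selected from the usual values $\{1/2,3/2,5/2\}$, the marginal likelihood eliminates $1/2$ and the posterior diverges.
\end{exa}

\begin{exa}[mildly ill-posed auxiliary data]
Extreme ill-posedness is not needed for inconsistency. Let $Z_j=D^{-q}f(y_j)+\zeta_j$, where $q>d/2$ and the $y_j$ form a regular grid of $\asymp n$ points on the whole torus. On their own, these data form a mildly ill-posed problem. By \eqref{eq:pp} below,
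\[
\sum_j(D^{-q}f)(y_j)^2\lesssim n(J^{-2q}+n^{-2q/d})\|f\|^2\qquad\text{if }P_Jf=0.
\]
Hence $N_n\lesssim n^{d/(2q)}$. Let $\rho_n=1$, $\eta>0$ and
\[
q>\frac{d(m+p)(m-1/2)}{(d-1)\eta}.
\]
Theorem~\ref{thm:div}(i.) then gives $\|B_n\|\to\infty$. By the uniform boundedness principle and \eqref{eq:cov}, the posterior is inconsistent on a residual subset of $H^\beta$.
\end{exa}

\section{Proofs}\label{sec:proofs}

We use the following objects from Section~\ref{sec:aux}. The space
\[
X:=\{f\in H^m:Af=0\text{ on }\omega\}
\]
consists of the functions invisible to \eqref{eq:Y}. The extension operator $\cE$ of Lemma~\ref{lem:sampling} satisfies $A\cE f=Af$ on $\omega$. The function $b_z$ of Lemma~\ref{lem:bumps} is an $L^2$-normalized oscillating bump, supported in the ball of radius $1/\kappa$ about $z$. Finally, $Q_J:=(J/L)^{2m+2p}Q$.

\subsection{Proof of Lemma~\ref{lem:key}}

\emph{Step 1: the posterior variance has a large gradient.}
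Put $\phi_z:=\kappa^pAb_z$ and
\[
\sigma(z):=\langle\phi_z,C_0\phi_z\rangle=\sup_{0\ne f\in H^m}\frac{\langle\phi_z,f\rangle^2}{\|f\|_m^2+Q(f)}.
\]
Suppose that the support of $b_z$ is disjoint from $\omega$. Then $f=\kappa^{-p}D^pb_z$ has $Q(f)=0$, $\langle\phi_z,f\rangle=1$ and $\|f\|_m\lesssim\kappa^m$. Hence $\sigma(z)\gtrsim\kappa^{-2m}$.

Suppose instead that the support lies in $\omega$. Then $|\langle\phi_z,f\rangle|\le\kappa^p\|\cE f\|_{-p}$, and \eqref{eq:lower} with $J=L$, $r=m$ gives $\sigma(z)\lesssim(\kappa/L)^{2m+2p}\kappa^{-2m}$. For small $c_0$ this is at most half of the preceding lower bound.

Near a fixed boundary point, $\omega$ is the region below a Lipschitz graph in the direction of a unit vector $e$. For $\kappa\ge\kappa_0$, choose $\nu\asymp\kappa^{d-1}$ points $y_a$ on this graph at mutual distances at least $3/\kappa$. There is a constant $t_1$ such that the bumps centred at $y_a+t_1e/\kappa$ are supported outside $\omega$, and those centred at $y_a-t_1e/\kappa$ are supported inside.

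We have $\partial_e\sigma(z)=2\langle\phi_z,\partial_eC_0\phi_z\rangle$. The mean value theorem, applied to $t\mapsto\sum_a\sigma(y_a+te)$, gives a value of $t$ for which the points $z_a:=y_a+te$ satisfy
\[
\sum_a\langle\phi_{z_a},\partial_eC_0\phi_{z_a}\rangle\gtrsim\nu\kappa^{1-2m}.
\]
For $\lambda\in\mathbb R^\nu$ put $\phi=\sum_a\lambda_a\phi_{z_a}$. The last display is a lower bound on the trace of the quadratic form $\lambda\mapsto\langle\phi,\partial_eC_0\phi\rangle$. By Lemma~\ref{lem:bumps}, the absolute value of this form is at most
\[
\|\partial_e\phi\|_{-m}\|\phi\|_{-m}\lesssim\kappa^{1-2m}|\lambda|^2.
\]
A fixed fraction of its eigenvalues are therefore $\gtrsim\kappa^{1-2m}$. Let $E$ consist of the functions $\phi$ with $\lambda$ in the span of the corresponding eigenvectors. Then $\dim E\asymp\kappa^{d-1}$, and every $\phi\in E$ with $\|\phi\|=1$ satisfies
\begin{equation}\label{eq:grad}
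\langle\phi,\partial_eC_0\phi\rangle\gtrsim\kappa^{1-2m},\qquad\|\phi\|_{-m}\lesssim\kappa^{-m},\qquad\|\phi\|_{-\beta}\lesssim\kappa^{-\beta}.
\end{equation}

\emph{Step 2: the bias controls the gradient.}
Put $u:=C_0\phi$, $w:=P_Ju$, and
\[
M:=\sup_{|f|_J\le1}\langle u,f\rangle_m+\|\phi\|_{-\beta},\qquad\mu:=J^{-\theta}M,\qquad q:=Q(u)^{1/2}.
\]
We claim that
\begin{equation}\label{eq:flux}
|\langle\phi,\partial_ew\rangle|\lesssim J^{-2\eta}M^2.
\end{equation}
The first term of $|\cdot|_J^2$ dominates at frequencies up to $J$, and the second at higher frequencies. Hence $\|w\|_{m+\theta}\lesssim M$ and $\|u-w\|_m\lesssim\mu$. With $r:=m+\theta+1$, it follows that
\[
J^{m-r}\|w\|_r\lesssim\mu,\qquad J^{m-t}\|u-w\|_t\lesssim\mu\quad(t\le m).
\]
By \eqref{eq:upper} with index $m$, we have $Q_J(u-w)^{1/2}\lesssim\mu$. Since $Q_J\le Q$, this gives $Q_J(w)^{1/2}\lesssim q+\mu$. Now \eqref{eq:lower} yields
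\[
J^{m-t}\|\cE w\|_t\lesssim q+\mu,\qquad -p\le t\le m+1.
\]
For $t\le m$ the same bound holds for $\cE u$, because $\cE$ is bounded on $H^t$. Consequently,
\begin{equation}\label{eq:ext}
|\cE u|_J\lesssim J^{-\theta}(q+\mu),\qquad|\partial_e\cE w|_J\lesssim J^{1-\theta}(q+\mu).
\end{equation}

By \eqref{eq:weak} and the definition of $M$, we have $|Q(u,v)|\le M|v|_J$ for all $v\in H^m$. The choice $v=\cE u$ gives
\[
q^2=Q(u,\cE u)\lesssim\mu(q+\mu),
\]
so that $q\lesssim\mu$. Next take $v=\partial_ew$ in \eqref{eq:weak}. The prior term vanishes, since $\langle u,\partial_ew\rangle_m=\langle w,\partial_ew\rangle_m=0$. Moreover, $A\partial_ew=A\partial_e\cE w$ on the open set $\omega$. Therefore
\[
|\langle\phi,\partial_ew\rangle|=|Q(u,\partial_e\cE w)|\lesssim MJ^{1-\theta}\mu=J^{-2\eta}M^2
\]
by \eqref{eq:ext}. This is \eqref{eq:flux}.

\emph{Step 3: conclusion.}
Let $\phi\in E$ with $\|\phi\|=1$. Since $m>1$,
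\[
|\langle\phi,\partial_e(u-w)\rangle|\le J^{1-m}\|u\|_m\lesssim(\kappa/J)^{m-1}\kappa^{1-2m}.
\]
For small $c_0$, \eqref{eq:grad} and \eqref{eq:flux} thus give $M\gtrsim J^\eta\kappa^{1/2-m}=(J/\kappa)^\eta\kappa^{-\beta}$. As $\eta>0$, the term $\|\phi\|_{-\beta}\lesssim\kappa^{-\beta}$ is at most $M/2$ after a further reduction of $c_0$. This proves the lemma.

\subsection{Proof of Theorem~\ref{thm:div}}

\emph{Part (i.).} Take $E$ from Lemma~\ref{lem:key}, with $J=L$. Consider those $\phi\in E$ for which $u=C_0\phi$ is orthogonal to the $N_n$ leading eigenvectors of $\sum_j\psi_j\otimes\psi_j$. They form a subspace of codimension at most $N_n$. On this subspace
\[
\|Ru\|\le\rho_n^2\|u\|\lesssim\|\phi\|_{-m}\lesssim\kappa^{-m}\|\phi\|,
\]
so $\|Ru\|\le\|\phi\|/2$ if $\kappa$ exceeds a constant. The function $\phi':=\phi+Ru$ then satisfies
\begin{equation}\label{eq:transfer}
C\phi'=C_0\phi,\qquad\tfrac12\|\phi\|\le\|\phi'\|\le\tfrac32\|\phi\|.
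\end{equation}
By \eqref{eq:dual} and $\|f\|_\beta\le|f|_J$, the adjoint of $B_n$ is bounded below by $cL^\eta\kappa^{1/2-m}$ on a subspace of dimension at least $\dim E-N_n$. Take $\kappa$ to be a large multiple of $(N_n+j)^{1/(d-1)}$, and apply the min--max principle.

\emph{Part (ii.).} We need perturbations of the truth that work for many sample sizes at once. Fix $0<\epsilon<1/(4m+1)$. For each large integer $l$ put
\[
I_l:=\{n:2^l\le L_n<2^{l+1}\},\qquad\kappa:=2^{\epsilon l},\qquad J:=2^{(1-4m\epsilon)l},\qquad\Lambda_l:=J^\eta\kappa^{1/2-m}.
\]
We skip empty sets $I_l$. On $I_l$ we have $\log n\asymp l$. Hence $|I_l|\le2^{c'l}$, and $N_n\le2^{o(l)}$ for $n\in I_l$.

Write $C_{0,n}$ to show the dependence on $n$. Pick $n_l\in I_l$, and let $E_l$ be the space given by Lemma~\ref{lem:key} for this sample size. Let $F_l\subset H^m$ be the space of Riesz representers, with respect to $|\cdot|_J$, of the functionals $\langle C_{0,n_l}\phi,\cdot\rangle_m$ with $\phi\in E_l$. Then $\dim F_l\lesssim\kappa^{d-1}$.

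Let $n\in I_l$, and let $\phi\in E_l$ have norm one. Apply Lemma~\ref{lem:dirichlet}(ii.) with $\tau=1/2-\epsilon$ to both $n$ and $n_l$. The function $\bar u$ in that lemma does not depend on the sample size, so
\[
\|(C_{0,n}-C_{0,n_l})\phi\|_m\lesssim2^{-\tau l}.
\]
We have $\|f\|_m\le J^\theta|f|_J$, and $J^\theta2^{-\tau l}/\Lambda_l=2^{-(m-1/2)\epsilon l}\to0$. Thus the functional $\langle C_{0,n}\phi,\cdot\rangle_m$ also has norm $\gtrsim\Lambda_l$ on $(F_l,|\cdot|_J)$. The argument leading to \eqref{eq:transfer} now shows that $B_n:(F_l,|\cdot|_J)\to L^2$ has at least $\dim E_l-N_n$ singular values $\gtrsim\Lambda_l$. This number tends to infinity, uniformly over $n\in I_l$.

Let $G_l$ be independent standard Gaussian vectors in the spaces $(F_l,|\cdot|_J)$. Since $\E\|G_l\|_\beta\lesssim2^{(d-1)\epsilon l/2}$, the series $G:=\sum_l2^{-d\epsilon l}G_l$ converges in $H^\beta$. Fix $f_1\in H^\beta$ and an integer $j$. Condition on all $G_{l'}$ with $l'\ne l$, and project on the $j$ leading singular directions. The bound on the resulting Gaussian density gives, for large $l$ and all $n\in I_l$,
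\[
\mathbb P\big(\|B_n(f_1+G)\|\le2^{-(d+1)\epsilon l}\Lambda_l\big)\lesssim2^{-j\epsilon l}.
\]
If $j\epsilon>c'$, these probabilities are summable over $n$. By the Borel--Cantelli lemma, almost every $f_0$ satisfies
\[
\liminf_{n\to\infty}\frac{\log\|B_nf_0\|}{\log L_n}\ge\eta-(4m\eta+m+d+1)\epsilon.
\]
Letting $\epsilon$ decrease to zero along a sequence proves the claim about the bias. Finally,
\begin{equation}\label{eq:split}
f-f_0=(f-\hat f)+(\hat f-\E_{f_0}\hat f)-B_nf_0.
\end{equation}
By \eqref{eq:cov}, the norms of the first two terms have bounded second moments. Markov's inequality gives the claim about the posterior.

\subsection{Proof of Theorem~\ref{thm:sharp}}

\emph{Step 1: the resolution of the second snapshot.}
If $P_Jf=0$, then $\|Sf\|_\infty^2\lesssim e^{-TJ^s}\|f\|^2$ by the Cauchy--Schwarz inequality. Let $\bar K$ be a large fixed multiple of $K$. Then
\begin{equation}\label{eq:blind}
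\sum_iSf(x_i)^2\le n^{-2}\|f\|^2\qquad\text{if }P_{\bar K}f=0.
\end{equation}
In particular $N_n\lesssim K^d$. In the other direction we claim that
\begin{equation}\label{eq:sees}
\|f\|\lesssim K^{-m}\big(\|f\|_m+R(f)^{1/2}\big),\qquad f\in H^m.
\end{equation}
Suppose that the bracket equals one. By \eqref{eq:sampling} with $r=m$, we have $\|Sf\|_{L^2(\omega)}\lesssim n^{-\delta}$. Also $\|P_K^\perp Sf\|\lesssim n^{-T/2}$. Because $s>1$, we have $e^{c'K}=n^{o(1)}$, and Lemma~\ref{lem:poly}(i.) gives $\|P_KSf\|\le n^{-c}$. For a small enough constant $c_1$, inverting $S$ on the frequencies up to $c_1K$ gives $\|P_{c_1K}f\|\le n^{-c/2}$. Since $\|P_{c_1K}^\perp f\|\lesssim K^{-m}$, \eqref{eq:sees} follows.

Let $\|\phi\|=1$ and $u=C\phi$. The identity $\|u\|_m^2+Q(u)+R(u)=\langle\phi,u\rangle$ and \eqref{eq:sees} give
\begin{equation}\label{eq:energy}
\|u\|_m+R(u)^{1/2}\lesssim K^{-m},\qquad\|C\|_{L^2\to L^2}\lesssim K^{-2m}.
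\end{equation}

\emph{Step 2: the spread.}
Use \eqref{eq:energy} at frequencies up to $K$, and $C\le D^{-2m}$ at the others. This gives $\tr C\lesssim K^{d-2m}=K^{-2\alpha}$.

For a lower bound, let $\kappa$ be a large multiple of $\bar K$, and take $\asymp\kappa^d$ bumps $b_{z_a}$ with disjoint supports outside $\omega$. Let $W$ consist of the functions in the span of the $D^pb_{z_a}$ that satisfy $P_{\bar K}f=0$. Then $W\subset X$ and $\dim W\ge K^d$. By Lemma~\ref{lem:bumps} and \eqref{eq:blind},
\begin{equation}\label{eq:W}
\|f\|_m^2+Q(f)+R(f)\lesssim K^{2m}\|f\|^2,\qquad\|f\|_\beta\lesssim K^\beta\|f\|,\qquad f\in W.
\end{equation}
By the min--max principle, $C$ has at least $K^d$ orthonormal eigenvectors $e_j$ with eigenvalues $\gtrsim K^{-2m}$. Any $K^d$ orthonormal functions satisfy $\sum_j\|e_j\|_m^2\gtrsim K^{d+2m}$, because this sum is smallest for the lowest Fourier modes. Hence $\tr(CD^{2m}C)\ge\sum_j\|Ce_j\|_m^2\gtrsim K^{d-2m}$. Since $CD^{2m}C\le C$, we obtain
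\begin{equation}\label{eq:traces}
\tr C\asymp\tr(CD^{2m}C)\asymp K^{-2\alpha}.
\end{equation}

Under the posterior, $\|f-\hat f\|^2$ has mean $v_n:=\rho_n^2\tr C$. Its variance is at most $2\rho_n^4\|C\|_{L^2\to L^2}\tr C\lesssim K^{-d}v_n^2$. Therefore
\begin{equation}\label{eq:conc}
\|f-\hat f\|^2/v_n\to1\quad\text{in posterior probability}.
\end{equation}

\emph{Step 3: the bias.}
We show that
\begin{equation}\label{eq:bias}
\|B_n\|\lesssim K^{-m+2\theta_+}\quad\text{if }\theta<\tfrac12,\qquad\|B_n\|\le L^{\eta+o(1)}\quad\text{if }\theta>\tfrac12.
\end{equation}
For $\theta\le0$ this follows from \eqref{eq:dual} and \eqref{eq:energy}. Let $\theta>0$, $\|\phi\|=1$ and $u=C\phi$. Then $u=C_0F$ with $F:=\phi-Ru$. By \eqref{eq:blind} and the Cauchy--Schwarz inequality for $R$, we have $\|P_{\bar K}^\perp Ru\|\lesssim n^{-1}R(u)^{1/2}$. Hence
\begin{equation}\label{eq:Ftail}
\|P_{\bar K}^\perp F\|\le2.
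\end{equation}

We use the seminorms $[\cdot]_0$ and $[\cdot]_1$ defined in \eqref{eq:semi}. For $v\in X$ we have $\langle F,v\rangle=\langle u,v\rangle_m$, so $[F]_0\lesssim K^{-m}$. From \eqref{eq:Ftail},
\[
[P_{\bar K}^\perp F]_0\lesssim K^{-m},\qquad[P_{\bar K}^\perp F]_1\lesssim K^{1-m}.
\]
It follows that $[P_{\bar K}F]_0\lesssim K^{-m}$. Lemma~\ref{lem:poly}(ii.), applied to $P_{\bar K}F$, now gives
\[
[F]_1\lesssim K^{2-m},\qquad\|F\|\le n^{o(1)}.
\]
Let $\bar u$ be the function associated with $F$ in Lemma~\ref{lem:dirichlet}. For each $0<\tau<1/2$ that lemma yields
\begin{equation}\label{eq:ubar}
\|\bar u\|_{m+\tau}\lesssim K^{-m+2\tau},\qquad\|u-\bar u\|_m+Q(u)^{1/2}\le L^{-\tau}n^{o(1)}.
\end{equation}

At frequencies up to $L$ we use
\[
\|P_Lu\|_{m+\theta}\le\|P_L\bar u\|_{m+\theta}+L^\theta\|u-\bar u\|_m.
\]
If $P_Lv=0$, then \eqref{eq:upper} with $r=\beta$ gives $Q(v)^{1/2}\lesssim L^\theta\|v\|_\beta$. At the remaining frequencies we therefore have
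\[
\|P_L^\perp u\|_{m+\theta}=\|P_L^\perp(F-Qu)\|_{-\beta}\lesssim L^{-\beta}\|F\|+L^\theta Q(u)^{1/2}.
\]
Together these give
\[
\|u\|_{m+\theta}\le\|P_L\bar u\|_{m+\theta}+n^{o(1)}\big(L^{\theta-\tau}+L^{-\beta}\big).
\]
If $\theta<1/2$, choose $\tau\in(\theta,1/2)$. The second term then decays as a power of $n$, and the first is $\lesssim K^{-m+2\theta}$ by \eqref{eq:ubar} with exponent $\theta$. If $\theta>1/2$, the first term is $\lesssim L^{\theta-\tau}$, and we let $\tau$ increase to $1/2$. By \eqref{eq:dual}, this proves \eqref{eq:bias}.

\emph{Step 4: conclusion.}
By \eqref{eq:cov} and \eqref{eq:split},
\begin{equation}\label{eq:risk}
\E_{f_0}\int\|f-f_0\|^2\,d\Pi_n(f\,|\,Y,Z)\le\|B_nf_0\|^2+2v_n.
\end{equation}
Part (i.) follows from \eqref{eq:traces}, \eqref{eq:bias} and Markov's inequality. For $\rho_n=1$ the spread dominates, because $2\theta_+<1\le d/2$. Part (ii.) follows from \eqref{eq:bias}, \eqref{eq:risk} and Theorem~\ref{thm:div}, since $N_n\lesssim K^d$.

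For (iv.), replace $Q$ by zero. Steps 1 and 2 and \eqref{eq:Ftail} are unchanged, and now $D^{2m}u=F$. If $\theta>0$, then
\[
\|u\|_{m+\theta}\le\bar K^\theta\|u\|_m+\|P_{\bar K}^\perp F\|_{-\beta}\lesssim K^{-\beta}.
\]
Thus, for every $\beta$, the bias operator of this posterior has norm $\lesssim K^{-(\beta\wedge m)}$. Now \eqref{eq:risk} gives the rate.

The first claim of (iii.) follows from \eqref{eq:conc} and Anderson's inequality. The upper bound on the minimax rate is attained by the posterior mean in (iv.) with $\alpha=\beta$. For the lower bound take $f\in W$ with $\|f\|_\beta=1$. Then $\|f\|\gtrsim K^{-\beta}$ by \eqref{eq:W}. By \eqref{eq:blind}, the Kullback--Leibler divergence between the laws of $(Y,Z)$ under $f$ and under $0$ is at most $n^{-2}$. Le Cam's two-point bound completes the proof.

\subsection{Proof of Theorem~\ref{thm:cred}}

By \eqref{eq:conc} and \eqref{eq:traces}, $r_{n,\gamma}^2\sim v_n\asymp\rho_n^2K^{-2\alpha}$. Put $V_n:=\|\hat f-\E_{f_0}\hat f\|^2$. Its law does not depend on $f_0$. By \eqref{eq:cov} and \eqref{eq:traces},
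\[
\E V_n\le(1-c)v_n,\qquad\operatorname{var}V_n\lesssim K^{-d}v_n^2.
\]
Hence $V_n^{1/2}\le(1-c')r_{n,\gamma}$ with probability tending to one. The coverage therefore tends to one, uniformly on bounded sets, whenever $\|B_n\|=o(\rho_nK^{-\alpha})$. By \eqref{eq:bias}, this holds in case (i.). The same argument applies to the posterior given $Z$ alone, because $K^{-(\beta\wedge m)}=o(K^{-\alpha})$ for $\beta>\alpha$.

In case (ii.), $r_{n,\gamma}$ and $\E V_n$ are bounded, while $\|B_nf_0\|\ge L^{\eta-o(1)}$ for almost every $f_0$ by Theorem~\ref{thm:div}. The coverage of the inflated ball thus tends to zero.

\subsection{Proof of Theorem~\ref{thm:adapt}}

Write the data as $(Y,Z)=Of_0+\xi$, where $O$ is the observation operator and $\xi$ is standard normal in $\mathbb R^{2n}$. For given $\alpha$, let $\lambda_j$ be the eigenvalues of $\Gamma:=OD^{-2m}O^*$. Up to a term that does not depend on $\alpha$, minus twice the log marginal likelihood is
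\[
\ell_\alpha:=\log\det(I+\Gamma)-\xi^\top\Gamma(I+\Gamma)^{-1}\xi+2\xi^\top(I+\Gamma)^{-1}Of_0+\Delta_\alpha,
\]
where
\[
\Delta_\alpha:=(Of_0)^\top(I+\Gamma)^{-1}Of_0=\inf_{g\in H^m}\big\{\|g\|_m^2+|O(f_0-g)|^2\big\}.
\]
Put $t_j:=\lambda_j/(1+\lambda_j)$. Then
\[
\E\ell_\alpha=\sum_j\big(-\log(1-t_j)-t_j\big)+\Delta_\alpha,\qquad\operatorname{var}\ell_\alpha\le2\sum_jt_j^2+4\Delta_\alpha\le4\E\ell_\alpha.
\]
We estimate the mean in terms of $L=L(\alpha)=n^{1/(2\alpha+2p+d)}$.

For a lower bound, let $\kappa$ be a small multiple of $L$, and take $\asymp\kappa^d$ bumps with disjoint supports inside $\omega$. For $f$ in the span of the $D^pb_{z_a}$, Lemma~\ref{lem:bumps} and \eqref{eq:lower} give
\[
(L/\kappa)^{m+p}\|f\|_m\lesssim Q(f)^{1/2}+\|f\|_m.
\]
Hence $Q(f)\ge\|f\|_m^2$ on this span. By the min--max principle, $\gtrsim L^d$ of the $\lambda_j$ are at least one. Thus $\E\ell_\alpha\gtrsim L(\alpha)^d$, and $\ell_\alpha/\E\ell_\alpha\to1$ in probability.

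For an upper bound, let $\alpha=\alpha_*\le\beta$, and split $\Gamma$ at frequency $L$. The low-frequency part has rank $\lesssim L^d$ and norm $\lesssim n$. The other part has trace
\[
\lesssim n\sum_{\langle k\rangle>L}\langle k\rangle^{-2m-2p}\lesssim L^d.
\]
Hence $\log\det(I+\Gamma)\lesssim L^d\log n$. The choice $g=P_Lf_0$, with \eqref{eq:upper} and \eqref{eq:blind}, gives $\Delta_{\alpha_*}\lesssim L^{2(m-\alpha_*)}=L^d$. So $\E\ell_{\alpha_*}\lesssim L(\alpha_*)^d\log n$.

For $\alpha<\alpha_*$, the ratio $L(\alpha)/L(\alpha_*)$ is a positive power of $n$. Therefore $\ell_\alpha-\ell_{\alpha_*}\to\infty$ in probability, and both procedures give asymptotically all their weight to $\{\alpha\in\mathcal A:\alpha\ge\alpha_*\}$. Theorem~\ref{thm:div}(ii.) applies to each of these finitely many values. The exponent $\eta/(2m+2p)$ increases with $\alpha$, so its value at $\alpha_*$ serves for all of them.

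\section{Auxiliary lemmas}\label{sec:aux}

\begin{lem}[sampling and extension]\label{lem:sampling}
For $r>d/2$ and $v\in H^r$,
\begin{equation}\label{eq:sampling}
\frac1n\sum_iv(x_i)^2\lesssim\|v\|^2+h^{2r}\|v\|_r^2,\qquad\|v\|_{L^2(\omega)}^2\lesssim\frac1n\sum_iv(x_i)^2+h^{2r}\|v\|_r^2.
\end{equation}
There is a linear operator $\cE$, bounded on $H^t$ for every $t\ge-p$, such that $A\cE f=Af$ on $\omega$. If $1\le J\le L$, $r+p>d/2$ and $-p\le t\le r$, then
\begin{align}
Q_J(f)^{1/2}&\lesssim J^{m+p}\|f\|_{-p}+J^{m-r}\|f\|_r,\label{eq:upper}\\
J^{m-t}\|\cE f\|_t&\lesssim Q_J(f)^{1/2}+J^{m-r}\|f\|_r.\label{eq:lower}
\end{align}
\end{lem}

\begin{pf}
Let the points $y_a$ have mutual distances $\gtrsim h$. The Plancherel--P\'olya inequality states that $\sum_ag(y_a)^2\lesssim J^d\|g\|^2$ if $g=P_Jg$ and $J\ge1/h$. Summing over the dyadic frequency blocks of $v$ gives
\begin{equation}\label{eq:pp}
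h^d\sum_av(y_a)^2\lesssim\|v\|^2+h^{2r}\|v\|_r^2.
\end{equation}
Divide the torus into cubes of side $\asymp h$, and pick a maximizer of $|v|$ in each. These points split into a bounded number of separated sets, and each cube contains $\lesssim nh^d$ design points. This proves the first inequality in \eqref{eq:sampling}.

The sampling inequality \cite[Theorem~4.1]{alt} states that
\[
\|v\|_{L^2(\omega)}^2\lesssim h^d\sum_av(y_a)^2+h^{2r}\|v\|_r^2
\]
for every finite subset $\{y_a\}$ of $\omega$ with fill distance $\lesssim h$. Take a maximal $3h$-separated subset of $\omega$. In the ball of radius $h$ about each of its points, let $y_a$ be a design point that minimizes $|v|$. The balls are disjoint and each contains $\gtrsim nh^d$ design points. This proves the second inequality.

Let $\cE_0$ be restriction to $\omega$, followed by Stein's extension operator \cite[Chapter~VI]{stein} and a smooth cutoff in $(0,2\pi)^d$ that equals one on $\omega$. Then $\|\cE_0v\|\lesssim\|v\|_{L^2(\omega)}$. The operator $\cE_0$ is bounded on $H^t$ for all integers $t\ge0$, and by interpolation for all real $t\ge0$. Put $\cE:=D^p\cE_0A$.

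We have $Q_J(f)=J^{2m+2p}n^{-1}\sum_iAf(x_i)^2$, and $Jh\le1$ because $2m>d$. Applying \eqref{eq:sampling} to $Af$, with index $r+p$, gives \eqref{eq:upper} and the case $t=-p$ of \eqref{eq:lower}. The case $t=r$ is the boundedness of $\cE$. The remaining cases follow by interpolation.
\end{pf}

\begin{lem}[bumps]\label{lem:bumps}
Let $\ell$ be an integer with $2\ell\ge m+\beta+p+1$. There is a smooth function $b$, supported in the open unit ball of $\mathbb R^d$ and of $L^2$-norm one, with the following property. Let $\kappa\ge1$ and $b_z:=\kappa^{d/2}b(\kappa(\cdot-z))$. If the points $z_a$ have mutual distances at least $2/\kappa$, then
\[
\Big\|\sum_a\lambda_ab_{z_a}\Big\|_t\asymp\kappa^t|\lambda|,\qquad|t|\le2\ell.
\]
\end{lem}

\begin{pf}
Take $b=\Delta^\ell g$, where $g\ne0$ is smooth, supported in the open unit ball and suitably normalized. Put $v=\sum_a\lambda_ab_{z_a}$. The supports are disjoint, so $\|v\|=|\lambda|$ and $\|v\|_{2\ell}\lesssim\kappa^{2\ell}|\lambda|$. Also $v=\kappa^{-2\ell}\Delta^\ell\tilde v$ with $\|\tilde v\|\lesssim|\lambda|$, so $\|v\|_{-2\ell}\lesssim\kappa^{-2\ell}|\lambda|$. Interpolation gives the upper bounds. The lower bounds follow from $\|v\|^2\le\|v\|_t\|v\|_{-t}$.
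\end{pf}

The last two lemmas use the cone property of a Lipschitz boundary. There are finitely many open sets $U_a$ covering $\mathbb T^d$, a basis $\mathcal B_a\subset\mathbb Z^d$ of $\mathbb R^d$ for each $a$, and a number $t_0>0$, such that
\begin{equation}\label{eq:cone}
x+te\in\omega\qquad\text{for }x\in U_a\cap\omega,\quad e\in\mathcal B_a,\quad0\le t\le t_0.
\end{equation}
Indeed, every open cone contains a basis of integer vectors. Let $(\chi_a)$ be a nonnegative smooth partition of unity subordinate to $(U_a)$. For smooth $\chi$, the operator $M_\chi f:=D^p(\chi Af)$ is bounded on every Sobolev space and preserves $X$. For $F\in L^2$ define
\begin{equation}\label{eq:semi}
[F]_0:=\sup\{\langle F,v\rangle:v\in X,\ \|v\|_m\le1\},\qquad[F]_1:=[F]_0+\sum_{j=1}^d[\partial_jF]_0,
\end{equation}
where $[\partial_jF]_0$ is given by the same supremum. Then $[F]_0\le\|F\|_{-m}$ and $[F]_1\lesssim\|F\|_{1-m}\le\|F\|$.

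\begin{lem}[exterior Dirichlet problem]\label{lem:dirichlet}
Let $F\in L^2$ and $0<\tau<1/2$. Let $\bar u\in X$ solve $\langle\bar u,v\rangle_m=\langle F,v\rangle$ for all $v\in X$, and let $u=C_0F$. Then
\begin{enumerate}[(i.)]
\item $\|\bar u\|_{m+\tau}\lesssim[F]_0^{1-\tau}[F]_1^\tau$;
\item $\|u-\bar u\|_m+Q(u)^{1/2}\lesssim L^{-\tau}\|F\|$.
\end{enumerate}
\end{lem}

\begin{pf}
(i.) Note that $\|\bar u\|_m=[F]_0$. Fix $\chi=\chi_a$ and $e\in\mathcal B_a$. Let $\Phi_t$ be the flow of the vector field $\chi e$, and put $\mathcal U_tf:=D^p((Af)\circ\Phi_t)$. By \eqref{eq:cone}, $\Phi_t(\omega)\subset\omega$ for $0\le t\le t_0$, so $\mathcal U_t$ preserves $X$. The generator of $\mathcal U_t$ is
\[
V=M_\chi\partial_e=\partial_eM_\chi-M_{\partial_e\chi}.
\]
The second expression shows that $|\langle F,Vv\rangle|\lesssim[F]_1\|v\|_m$ for $v\in X$.

The commutator $[D^{m+p},\chi]$ has order $m+p-1$, and $\chi\partial_e$ is skew-adjoint up to a bounded operator. Hence $|\langle v,Vv\rangle_m|\lesssim\|v\|_m^2$ for smooth $v$, and $\|\mathcal U_t\|_{H^m\to H^m}\le e^{c't}$. Testing the equation for $\bar u$ with $\mathcal U_t\bar u-\bar u$, we find for $0\le t\le t_0$ that
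\begin{align*}
\|\mathcal U_t\bar u-\bar u\|_m^2&=\|\mathcal U_t\bar u\|_m^2-\|\bar u\|_m^2-2\int_0^t\langle F,V\mathcal U_{t'}\bar u\rangle\,dt'\\
&\lesssim t\,[F]_0[F]_1.
\end{align*}

For $J\ge1$ put $t=t_0/J$ and $w:=t^{-1}\int_0^t\mathcal U_{t'}\bar u\,dt'$. Then $Vw=(\mathcal U_t\bar u-\bar u)/t$, and so
\[
\|P_J^\perp V\bar u\|_{m-1}\lesssim\|\bar u-w\|_m+J^{-1}\|Vw\|_m\lesssim\big([F]_0[F]_1/J\big)^{1/2}.
\]
Each $\partial_j=\sum_aM_{\chi_a}\partial_j$ is a linear combination of the finitely many generators $V$. Therefore
\[
\|P_J^\perp\bar u\|_m^2\lesssim\min\big([F]_0^2,\ [F]_0[F]_1/J\big),\qquad J\ge1.
\]
Multiplying by $J^{2\tau}$ and summing over dyadic $J$ gives (i.).

(ii.) The distribution $g:=F-D^{2m}\bar u$ vanishes on $X$, and $\|g\|_{\tau-m}\lesssim\|F\|$ by (i.). Since $Q\bar u=0$, the function $z:=u-\bar u$ solves $(D^{2m}+Q)z=g$, and $Q(z)=Q(u)$. Also $z-\cE z\in X$. By \eqref{eq:lower} with $J=L$, $r=m$ and $t=m-\tau$,
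\[
\|z\|_m^2+Q(z)=\langle g,\cE z\rangle\lesssim\|F\|\,L^{-\tau}\big(\|z\|_m+Q(z)^{1/2}\big).
\]
This gives (ii.).
\end{pf}

\begin{lem}[trigonometric polynomials]\label{lem:poly}
Let $F=P_JF$ with $J\ge1$.
\begin{enumerate}[(i.)]
\item For every fixed nonempty open set $U$, we have $\|F\|\lesssim e^{c'J}\|F\|_{L^2(U)}$.
\item We have $[F]_1\lesssim J^2[F]_0$ and $\|F\|\lesssim e^{c'J}[F]_0$.
\end{enumerate}
\end{lem}

\begin{pf}
Part (i.) is the spectral inequality of \cite{jl}, applied to the torus.

For (ii.), let $v\in X$ with $\|v\|_m\le1$, and let $e\in\mathcal B_a$. By \eqref{eq:cone}, after a reduction of $t_0$, the translate $(M_{\chi_a}v)(\cdot+te)$ lies in $X$ for $0\le t\le t_0$. Its pairing with $F$ is a trigonometric polynomial in $t$ of degree at most $|e|J$, and is bounded by a multiple of $[F]_0$ on $[0,t_0]$. Videnskii's inequality \cite[Section~5.1]{be} bounds the derivative of a trigonometric polynomial on a fixed interval by a constant times its squared degree times its maximum on that interval. At $t=0$ it gives
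\[
|\langle\partial_eF,M_{\chi_a}v\rangle|\lesssim J^2[F]_0.
\]
Expanding the coordinate vectors in $\mathcal B_a$ and summing over $a$ proves the first bound.

For the second, take a smooth $\chi\ge0$ that vanishes on $\omega$ and equals one on a ball $U$. Put $g:=D^pF$ and $v:=D^p(\chi g)\in X$. Then
\[
\|g\|_{L^2(U)}^2\le\langle F,v\rangle\lesssim[F]_0J^{m+p}\|g\|.
\]
Apply (i.) to $g$, and use $\|F\|\le\|g\|$.
\end{pf}

\begin{thebibliography}{99}

\bibitem{kvz11} B.~T. Knapik, A.~W. van der Vaart, J.~H. van Zanten, Bayesian inverse problems with Gaussian priors, Ann. Statist. 39 (2011) 2626--2657.

\bibitem{kvz13} B.~T. Knapik, A.~W. van der Vaart, J.~H. van Zanten, Bayesian recovery of the initial condition for the heat equation, Comm. Statist. Theory Methods 42 (2013) 1294--1313.

\bibitem{als} S.~Agapiou, S.~Larsson, A.~M. Stuart, Posterior contraction rates for the Bayesian approach to linear ill-posed inverse problems, Stochastic Process. Appl. 123 (2013) 3828--3860.

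\bibitem{gvy18} S.~Gugushvili, A.~W. van der Vaart, D.~Yan, Bayesian inverse problems with partial observations, arXiv:1802.08993 (2018).

\bibitem{gvy20} S.~Gugushvili, A.~W. van der Vaart, D.~Yan, Bayesian linear inverse problems in regularity scales, Ann. Inst. Henri Poincar\'e Probab. Stat. 56 (2020) 2081--2107.

\bibitem{ygv} D.~Yan, S.~Gugushvili, A.~W. van der Vaart, Bayesian linear inverse problems in regularity scales with discrete observations, Sankhy\=a A 86 (2024).

\bibitem{natterer} F.~Natterer, Error bounds for Tikhonov regularization in Hilbert scales, Appl. Anal. 18 (1984) 29--37.

\bibitem{hm} B.~Hofmann, P.~Math\'e, Tikhonov regularization with oversmoothing penalty for non-linear ill-posed problems in Hilbert scales, Inverse Problems 34 (2018) 015007.

\bibitem{vz11} A.~W. van der Vaart, J.~H. van Zanten, Information rates of nonparametric Gaussian process methods, J. Mach. Learn. Res. 12 (2011) 2095--2119.

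\bibitem{nww} F.~J. Narcowich, J.~D. Ward, H.~Wendland, Sobolev error estimates and a Bernstein inequality for scattered data interpolation via radial basis functions, Constr. Approx. 24 (2006) 175--186.

\bibitem{mnp} F.~Monard, R.~Nickl, G.~P. Paternain, Consistent inversion of noisy non-Abelian X-ray transforms, Comm. Pure Appl. Math. 74 (2021) 1045--1099.

\bibitem{gn} M.~Giordano, R.~Nickl, Consistency of Bayesian inference with Gaussian process priors in an elliptic inverse problem, Inverse Problems 36 (2020) 085001.

\bibitem{df} P.~Diaconis, D.~Freedman, On the consistency of Bayes estimates, Ann. Statist. 14 (1986) 1--26.

\bibitem{vollmer} S.~J. Vollmer, Posterior consistency for Bayesian inverse problems through stability and regression results, Inverse Problems 29 (2013) 125011.

\bibitem{houli} Y.~Hou, Y.~Li, Kernel ridge regression over H\"older classes: function and derivative losses, arXiv:2607.26065 (2026).

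\bibitem{grubb} G.~Grubb, Fractional Laplacians on domains, a development of H\"ormander's theory of $\mu$-transmission pseudodifferential operators, Adv. Math. 268 (2015) 478--528.

\bibitem{savare} G.~Savar\'e, Regularity results for elliptic equations in Lipschitz domains, J. Funct. Anal. 152 (1998) 176--201.

\bibitem{bn} J.~P. Borthagaray, R.~H. Nochetto, Besov regularity for the Dirichlet integral fractional Laplacian in Lipschitz domains, J. Funct. Anal. 284 (2023) 109829.

\bibitem{rs} X.~Ros-Oton, J.~Serra, The Pohozaev identity for the fractional Laplacian, Arch. Ration. Mech. Anal. 213 (2014) 587--628.

\bibitem{hsy} B.~R. Hunt, T.~Sauer, J.~A. Yorke, Prevalence: a translation-invariant ``almost every'' on infinite-dimensional spaces, Bull. Amer. Math. Soc. 27 (1992) 217--238.

\bibitem{ksvz} B.~T. Knapik, B.~T. Szab\'o, A.~W. van der Vaart, J.~H. van Zanten, Bayes procedures for adaptive inference in inverse problems for the white noise model, Probab. Theory Related Fields 164 (2016) 771--813.

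\bibitem{alt} R.~Arcang\'eli, M.~C. L\'opez de Silanes, J.~J. Torrens, An extension of a bound for functions in Sobolev spaces, with applications to $(m,s)$-spline interpolation and smoothing, Numer. Math. 107 (2007) 181--211.

\bibitem{stein} E.~M. Stein, Singular Integrals and Differentiability Properties of Functions, Princeton University Press, 1970.

\bibitem{jl} D.~Jerison, G.~Lebeau, Nodal sets of sums of eigenfunctions, in: Harmonic Analysis and Partial Differential Equations, University of Chicago Press, 1999, pp.~223--239.

\bibitem{be} P.~Borwein, T.~Erd\'elyi, Polynomials and Polynomial Inequalities, Springer, 1995.

\end{thebibliography}

\end{document}
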